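\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\rhoapp}{\varrho_{\mathrm{app}}}
\newcommand{\rhohat}{\widehat{\varrho}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Direct Comparison of Delayed Acceptance\\ Metropolis--Hastings and Slice Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delayed acceptance samplers split a costly target density into a cheap approximation and a correction factor. Bitterlich, Rudolf and Sprungk proved that delayed acceptance ideal slice sampling dominates the delayed acceptance Metropolis--Hastings algorithm in the covariance ordering, provided that the proposal kernel is reversible and positive with respect to the reference measure. We obtain this theorem by integrating one pointwise inequality. The proof needs no Markov chains on the slices and no abstract comparison lemma, and it is valid on any $\sigma$-finite measure space. We also determine the best comparison constant for an arbitrary reversible proposal, which shows that positivity is necessary for the ordering to hold for all targets.
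\end{abstract}

\section{Introduction}

Markov chain Monte Carlo methods are used to approximate expectations with respect to (w.r.t.) a probability measure
\begin{equation}\label{eq:target}
  \pi(\dd x)=\frac1Z\,\varrho(x)\,\pi_0(\dd x),
  \qquad Z:=\int_G\varrho(x)\,\pi_0(\dd x),
\end{equation}
where $\pi_0$ is a reference measure on a state space $G$ and $Z$ is unknown. When $\varrho$ is expensive to evaluate, one can write $\varrho=\rhoapp\,\rhohat$ with a cheap factor $\rhoapp$ and test each candidate state against the two factors in turn. For Metropolis--Hastings algorithms this gives the delayed acceptance method (DA-MH) of Christen and Fox \cite{CF}. Bitterlich, Rudolf and Sprungk \cite{BRS} carried the idea over to slice sampling \cite{Neal}. The ideal version of their method (DA-SS) is a product slice sampler with two factors, cf.\ \cite{RR,MT}.

The comparison theorem \cite[Theorem~5]{BRS} states that DA-SS dominates DA-MH whenever the proposal kernel is $\pi_0$-reversible and positive. It continues the work of Mira and Tierney \cite{MT} on independent proposals and of Rudolf and Ullrich \cite{RU18} on random walk proposals. The proof in \cite{BRS} constructs a Metropolis kernel on every slice and represents DA-MH as a mixture of these kernels. It verifies that they are reversible, positive and absorbed by exact sampling on the slice. It then applies \cite[Lemma~1]{RU18}, which is proved with an operator square root on an enlarged Hilbert space.

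The shortest alternative known to us replaces that lemma by the decomposition of Dirichlet forms due to Andrieu, Lee and Vihola \cite[Section~7]{ALV}, see also \cite[Section~5]{QJW}. Power, Rudolf, Sprungk and Wang \cite[Proposition~19, Lemma~27]{PRSW} take this route for slice sampling with one factor, and their argument adapts to two. One still needs the on-slice Metropolis kernels, the mixture representation, and the reversibility and positivity of these kernels, as in \cite[Lemma~3.1]{RU13}.

Here we dispense with all of these steps. We center the test function on a slice, extend it by zero, and apply the hypothesis on the proposal directly to the result. The ingredients have precedents. Writing an acceptance probability as an integral over levels is classical, see \cite{Higdon,RU13}, and the two-factor formula \eqref{eq:overlap} is used in \cite{BRS}. Formula \eqref{eq:ES} for the ideal sampler is the two-factor form of \cite[Corollary~18]{PRSW}, see also \cite{ALV}. Extension by zero is used in \cite{RU13,BRS} to prove positivity of the on-slice kernels. Kim and Rao \cite[Lemma~2]{KR}, following \cite{RS}, apply it to centered functions to bound the spectral gap of a restricted chain from below. Our observation is that applying it under the integral over levels gives the comparison at once.

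\paragraph{Contributions and outline}
This note contains
\begin{itemize}
\item a direct proof of \cite[Theorem~5]{BRS} that uses only basic integration theory (Theorem~\ref{thm:main}),
\item two complements on which that proof does not depend: the best comparison constant for any reversible proposal (Proposition~\ref{prop:sharp}) and a short proof of the ergodicity of DA-SS, which is \cite[Theorem~3]{BRS} (Theorem~\ref{thm:erg}).
\end{itemize}
The separate results of \cite[Section~4]{BRS} on hybrid slice samplers are not treated here.

Section~\ref{sec:kernels} defines the two samplers, Section~\ref{sec:comparison} states the results, and Section~\ref{sec:discussion} comments on their scope. The proofs are collected in Appendix~\ref{app}.

\paragraph{Notation and Setting}
Let $(G,\mathcal G,\pi_0)$ be a $\sigma$-finite measure space. We call a pair of measurable functions $\rhoapp,\rhohat\colon G\to(0,\infty)$ \emph{admissible} if $\varrho:=\rhoapp\,\rhohat$ gives $0<Z<\infty$ in \eqref{eq:target}, and we fix such a pair. This includes the setting of \cite{BRS}, where $G\subseteq\mathbb R^d$ and both factors are lower semicontinuous. We write $\lambda_d$ for the $d$-dimensional Lebesgue measure, $\mu(f):=\int f\,\dd\mu$, and $\langle\cdot,\cdot\rangle_\mu$, $\|\cdot\|_\mu$ for the inner product and norm of the real space $L^2_\mu$.

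A transition kernel $P$ is \emph{reversible} w.r.t.\ a $\sigma$-finite measure $\mu$ if the measure $P(x,\dd y)\,\mu(\dd x)$ is symmetric. Both of its marginals then equal $\mu$. Hence $Pf(x):=\int f(y)\,P(x,\dd y)$ defines a contraction on $L^1_\mu$ and a self-adjoint contraction on $L^2_\mu$, and expanding the square gives the usual formula for the \emph{Dirichlet form},
\begin{equation}\label{eq:dirichlet}
  \E_\mu(P,f):=\|f\|_\mu^2-\langle Pf,f\rangle_\mu
  =\frac12\int_G\int_G\big(f(x)-f(y)\big)^2\,P(x,\dd y)\,\mu(\dd x),
  \qquad f\in L^2_\mu .
\end{equation}
Such a kernel is \emph{positive} if $\langle Pf,f\rangle_\mu\ge0$ for all $f\in L^2_\mu$.

\section{Delayed Acceptance Samplers}\label{sec:kernels}

To a state $x\in G$ we attach a rectangle of levels, and to a pair of levels $a\in I:=(0,\infty)^2$ a slice:
\[
  R(x):=\big(0,\rhoapp(x)\big)\times\big(0,\rhohat(x)\big),
  \qquad
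  G_a:=\{x\in G\colon a\in R(x)\}.
\]
The area of $R(x)$ is $\varrho(x)$. The set $\{(x,a)\colon a\in R(x)\}$ is product measurable, which ensures the measurability of the integrands below.

\subsection{Delayed Acceptance Metropolis--Hastings}

Fix a $\pi_0$-reversible proposal kernel $Q$, so that $\nu(\dd x,\dd y):=Q(x,\dd y)\,\pi_0(\dd x)$ is a symmetric $\sigma$-finite measure on $G^2$. DA-MH has the acceptance probability and transition kernel
\begin{align*}
  \alpha(x,y)&:=\min\Big\{1,\frac{\rhoapp(y)}{\rhoapp(x)}\Big\}\,
               \min\Big\{1,\frac{\rhohat(y)}{\rhohat(x)}\Big\},\\
  M_{DA}(x,A)&:=\int_A\alpha(x,y)\,Q(x,\dd y)
     +\one_A(x)\int_G\big(1-\alpha(x,y)\big)\,Q(x,\dd y).
\end{align*}
Multiplying $\alpha$ by $\varrho(x)$ gives the area common to two rectangles:
\begin{equation}\label{eq:overlap}
  \varrho(x)\,\alpha(x,y)
  =\min\{\rhoapp(x),\rhoapp(y)\}\,\min\{\rhohat(x),\rhohat(y)\}
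  =\lambda_2\big(R(x)\cap R(y)\big).
\end{equation}
Since this expression and $\nu$ are symmetric, and rejections put mass only on the diagonal, $M_{DA}$ is $\pi$-reversible.

\subsection{Delayed Acceptance Ideal Slice Sampling}

For $a=(s,t)$ we have $\varrho>st$ on $G_a$. Thus $\pi_0(G_a)<\infty$, and $f\one_{G_a}\in L^2_{\pi_0}$ for every $f\in L^2_\pi$. DA-SS draws $a$ uniformly from $R(x)$ and then samples from $\pi_0$ conditioned on $G_a$:
\[
  S_{DA}(x,A):=\frac1{\varrho(x)}\int_{R(x)}\pi_{0,a}(A)\,\dd a,
  \qquad
  \pi_{0,a}(A):=\frac{\pi_0(A\cap G_a)}{\pi_0(G_a)} .
\]
If $\pi_0(G_a)=0$, we put $\pi_{0,a}:=\pi$. This convention does not affect the kernel of \cite{BRS}, where every nonempty slice has positive measure.

For measurable $f,h\ge0$, Tonelli's theorem gives
\begin{equation}\label{eq:S}
  Z\,\pi(h\,S_{DA}f)
  =\int_G h(x)\int_{R(x)}\pi_{0,a}(f)\,\dd a\,\pi_0(\dd x)
  =\int_I\pi_0(G_a)\,\pi_{0,a}(h)\,\pi_{0,a}(f)\,\dd a .
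\end{equation}
The right-hand side is symmetric in $f$ and $h$, so $S_{DA}$ is $\pi$-reversible. In particular, \eqref{eq:S} is finite for nonnegative $f,h\in L^2_\pi$ and extends to all $f,h\in L^2_\pi$ by bilinearity. The choice $h=f$ shows that $S_{DA}$ is positive.

\section{Comparison of the Two Samplers}\label{sec:comparison}

For $\pi$-reversible kernels, the \emph{covariance ordering} $P_1\le P_2$ means that $\langle P_1f,f\rangle_\pi\ge\langle P_2f,f\rangle_\pi$, or equivalently $\E_\pi(P_1,f)\le\E_\pi(P_2,f)$, for all $f\in L^2_\pi$. It implies that stationary path averages have no larger asymptotic variance under $P_2$ than under $P_1$. It also orders spectral gaps, conductances and log-Sobolev constants, see \cite{ML} and \cite[Section~2.1]{RU18}.

\begin{theorem}[{cf.\ \cite[Theorem~5]{BRS}}]\label{thm:main}
If the $\pi_0$-reversible proposal kernel $Q$ is positive on $L^2_{\pi_0}$, then $M_{DA}\le S_{DA}$, that is,
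\[
  \langle M_{DA}f,f\rangle_\pi\ \ge\ \langle S_{DA}f,f\rangle_\pi
  \qquad\text{for all } f\in L^2_\pi .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:main}. It rests on the fact that centering $f$ on a slice, and setting it to zero elsewhere, leaves its increments within that slice unchanged. Positivity of $Q$ enters in a single estimate, which leads to the following quantitative version and its converse.

\begin{proposition}\label{prop:sharp}
For a $\pi_0$-reversible proposal kernel $Q$ and $c\ge0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\E_{\pi_0}(Q,g)\le c\,\|g\|^2_{\pi_0}$ for all $g\in L^2_{\pi_0}$.
\item[(ii)] $\E_\pi(M_{DA},f)\le c\,\E_\pi(S_{DA},f)$ for all admissible pairs $(\rhoapp,\rhohat)$ and all $f\in L^2_\pi$.
\end{enumerate}
In particular, (ii) always holds with $c=2$, and it holds with $c=1$ if and only if $Q$ is positive.
\end{proposition}

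We prove this in Appendix~\ref{app:sharp}. For random walks the best constant is explicit.

\begin{example}
Let $G=\mathbb R$ and $\pi_0=\lambda_1$, and let $Q(x,\cdot)$ be the law of $x+\xi$, where $\xi$ is symmetric with characteristic function $\varphi$. By Plancherel's theorem, the least constant in (i) is $c=1-\inf\varphi$. Gaussian increments give $c=1$. Increments that are uniform on $(-\delta,\delta)$ give $c=1-\min_{u>0}\frac{\sin u}{u}\approx1.217$. For this proposal there is therefore a target for which $M_{DA}\le S_{DA}$ fails.
\end{example}

\begin{remark}[More factors]
For $\varrho=\varrho_1\cdots\varrho_k$ with one acceptance test per factor, let $R(x)$ be the box $\prod_{j=1}^k(0,\varrho_j(x))$. All proofs remain valid with $I=(0,\infty)^k$ and $\lambda_k$ in place of $\lambda_2$. The case $k=1$ compares the ordinary Metropolis algorithm with ideal slice sampling.
\end{remark}

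\paragraph{Ergodicity}
The expression for $\E_\pi(S_{DA},f)$ in the proof of Theorem~\ref{thm:main} also identifies the functions fixed by $S_{DA}$. A standard spectral argument, given in Appendix~\ref{app:erg}, then yields convergence from every initial state.

\begin{theorem}[{cf.\ \cite[Theorem~3]{BRS}}]\label{thm:erg}
The $\pi$-reversible kernel $S_{DA}$ satisfies $\|S_{DA}^n(x,\cdot)-\pi\|_{\mathrm{TV}}\to0$ as $n\to\infty$ for every $x\in G$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

The ordering of DA-MH and DA-SS depends neither on the topology of the state space nor on the quality of $\rhoapp$. By Proposition~\ref{prop:sharp}, the best constant valid for all targets is determined by the bottom of the spectrum of $Q$ alone. These statements compare single transitions and ignore their cost. Bounds in the opposite direction need information on how well the proposal explores the slices, and for those the on-slice kernels of \cite{PRSW,QJW} remain the natural tool.

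\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $f\in L^2_\pi$ and put
\[
  g_a:=\big(f-\pi_{0,a}(f)\big)\,\one_{G_a}\in L^2_{\pi_0},\qquad a\in I .
\]
Applying \eqref{eq:S} to the pairs $(1,f^2)$ and $(f,f)$ and subtracting, we get
\begin{equation}\label{eq:ES}
  Z\,\E_\pi(S_{DA},f)
  =\int_I\pi_0(G_a)\big(\pi_{0,a}(f^2)-\pi_{0,a}(f)^2\big)\,\dd a
  =\int_I\|g_a\|_{\pi_0}^2\,\dd a .
\end{equation}
For all $x,y\in G$ and $a\in I$ we have
\begin{equation}\label{eq:key}
  \one_{R(x)\cap R(y)}(a)\,\big(f(x)-f(y)\big)^2\ \le\ \big(g_a(x)-g_a(y)\big)^2 ,
\end{equation}
because the two sides agree if $x,y\in G_a$, and the left-hand side vanishes otherwise. Integrate \eqref{eq:key} w.r.t.\ $\frac12\,\nu(\dd x,\dd y)\,\dd a$, using Tonelli's theorem. By \eqref{eq:overlap} and \eqref{eq:dirichlet}, the left-hand side becomes $Z\,\E_\pi(M_{DA},f)$, as rejections contribute nothing to the integral in \eqref{eq:dirichlet}. By \eqref{eq:dirichlet} again, the right-hand side becomes $\int_I\E_{\pi_0}(Q,g_a)\,\dd a$. Positivity of $Q$ says that $\E_{\pi_0}(Q,g_a)\le\|g_a\|^2_{\pi_0}$. Hence
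\begin{equation}\label{eq:chain}
  Z\,\E_\pi(M_{DA},f)
  \ \le\ \int_I\E_{\pi_0}(Q,g_a)\,\dd a
  \ \le\ \int_I\|g_a\|_{\pi_0}^2\,\dd a
  \ =\ Z\,\E_\pi(S_{DA},f),
\end{equation}
which is the assertion. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Under (i), the second inequality in \eqref{eq:chain} holds with an additional factor $c$. The other steps do not use positivity, so (ii) follows.

Now assume (ii). Take a positive $\pi_0$-integrable function $\varrho$ and set $\varrho_n:=\min\{1,n\varrho\}$ for $n\ge1$. The pair $(\varrho_n,1)$ is admissible, and we mark the associated objects by a superscript $(n)$. Let $g\in L^2_{\pi_0}$. Since $\varrho_n\le1$, we have $Z^{(n)}\|g\|^2_{\pi^{(n)}}\le\|g\|^2_{\pi_0}$. Using \eqref{eq:dirichlet} and \eqref{eq:overlap}, then (ii), and finally the positivity of $S^{(n)}_{DA}$, we obtain
\begin{align*}
  \frac12\int_{G^2}\min\{\varrho_n(x),\varrho_n(y)\}\big(g(x)-g(y)\big)^2\,\nu(\dd x,\dd y)
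  &=Z^{(n)}\,\E_{\pi^{(n)}}\big(M^{(n)}_{DA},g\big)\\
  &\le c\,Z^{(n)}\,\E_{\pi^{(n)}}\big(S^{(n)}_{DA},g\big)
  \ \le\ c\,\|g\|^2_{\pi_0}.
\end{align*}
As $\varrho_n\uparrow1$, the left-hand side tends to $\E_{\pi_0}(Q,g)$ by monotone convergence. This proves (i).

Finally, (i) holds with $c=2$ because $Q$ is a contraction, and (i) with $c=1$ is the definition of positivity. \qed

\subsection{Proof of Theorem~\ref{thm:erg}}\label{app:erg}

Suppose that $f\in L^2_\pi$ satisfies $S_{DA}f=f$. By \eqref{eq:ES}, for almost every $a\in I$ the function $f$ is $\pi_0$-a.e.\ constant on $G_a$. Choose a sequence of such $a$ whose coordinates both decrease to $0$. The corresponding slices increase to $G$, so $f$ is a.e.\ constant on $G$.

By the spectral theorem, the powers of a positive self-adjoint contraction converge strongly to the orthogonal projection onto its fixed space. Hence $S_{DA}^nf\to\pi(f)$ in $L^2_\pi$ for every $f\in L^2_\pi$. Since $L^2_\pi$ is dense in $L^1_\pi$ and $S_{DA}$ is a contraction there, we also have $S_{DA}^nf\to\pi(f)$ in $L^1_\pi$ for every $f\in L^1_\pi$.

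Fix $x\in G$. As $\varrho>0$, every $\pi_{0,a}$ is absolutely continuous w.r.t.\ $\pi$, so $S_{DA}(x,\cdot)$ has a $\pi$-density $p$. Reversibility gives $S_{DA}^{n+1}(x,A)=\pi(p\,S_{DA}^n\one_A)=\int_AS^n_{DA}p\,\dd\pi$. Therefore
\[
  \sup_{A\in\mathcal G}\big|S_{DA}^{n+1}(x,A)-\pi(A)\big|
  \le\int_G\big|S^n_{DA}p-1\big|\,\dd\pi ,
\]
and the right-hand side tends to $0$ because $\pi(p)=1$. \qed

\end{document}
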